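\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\operatorname{TV}}

\begin{document}
\allowdisplaybreaks
\title{Exact Variance and Asymptotic Normality of the Empirical Wasserstein Distance for Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a central limit theorem, with an explicit variance, for the quadratic Wasserstein distance between an infinite dimensional Gaussian measure on a Hilbert space and its own empirical measure. No assumption is made on the decay of the eigenvalues. The variance is always of smaller order than the log Sobolev concentration bound. For Brownian motion it is asymptotic to $c/(n\log^2n)$ with $c\approx0.0098$. These results follow from a dimension-free inequality, which shows that the squared distance fluctuates like the sample mean of one quadratic form, the potential of an entropic coupling with mutual information $\log n$. The inequality also covers Euclidean spaces whose dimension grows at an arbitrary rate, and it determines the local power of the Wasserstein goodness-of-fit test for functional data.
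\end{abstract}

\section{Introduction}
For probability measures $\mu,\nu$ on a separable Hilbert space $\mathcal X$, the \emph{quadratic Wasserstein distance} is
\[
W_2(\mu,\nu)=\inf\left\{\left(\E\|X-Y\|^2\right)^{1/2}:X\sim\mu,\ Y\sim\nu\right\}.
\]
Let $\hat\mu$ be the empirical measure of independent observations $X_1,\dots,X_n$ from $\mu$. The size of $\E W_2(\hat\mu,\mu)$ has been studied in Euclidean spaces \cite{FG}, in compact metric spaces \cite{WB}, and in functional spaces \cite{BLG,Lei}. For functional data with polynomially or exponentially decaying coordinates, Lei \cite{Lei} showed that the worst-case mean vanishes more slowly than any power of $n$, whereas deviations from the mean are far smaller. If $\mu$ is Gaussian with largest covariance eigenvalue $\lambda_1$, the log Sobolev argument in \cite[Section 5.3]{Lei} gives sub-Gaussian concentration, and correspondingly
\begin{equation}\label{eq:lsi}
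\Var W_2(\hat\mu,\mu)\le\lambda_1/n .
\end{equation}
This leaves open the true size of the fluctuations and their distribution, both of which are needed for inference.

The general limit theory, surveyed in \cite{survey}, does not answer these questions. Del Barrio and Loubes \cite{dBL} proved that $\sqrt n\,[W_2^2(\hat\mu,\nu)-\E W_2^2(\hat\mu,\nu)]$ is asymptotically normal in $\mathbb R^d$, and \cite{GHS} gives a Hilbert space version. Their limit is zero in the null case $\nu=\mu$. Nondegenerate null limits are known on the line \cite{dBCMR,BF} and on finite spaces \cite{SM}. Recently Feng and Mordant \cite{FM} treated the flat torus in dimensions two, three and four, and \cite{GKT} gives variance upper bounds on tori of fixed dimension. We know of no infinite dimensional Gaussian measure for which the limit law, or even the order of the variance, has been found.

In this paper we find both for every infinite dimensional Gaussian measure on $\mathcal X$.

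\subsection{Motivating examples.}
\textit{Example 1. Evaluating a model for curves.} Suppose a Gaussian process model $\mu$ is scored by its distance to the observed $\hat\mu$. Even if the model is correct, the score is large: for Brownian motion it has order $(\log n)^{-1/2}$. This baseline can be simulated. To decide whether an observed excess over the baseline means anything, one needs the scale of the fluctuations.

\textit{Example 2. Goodness of fit.} The test of \cite{HMS} rejects a hypothesized $\mu$ when $W_2(\hat\mu,\mu)$ exceeds a Monte Carlo critical value. Simulation under the null controls the level, but does not reveal which departures from $\mu$ the test can detect. That requires an expansion of the statistic at the scale of its standard deviation.

\subsection{Overview of results.}
Let $\mu$ be centered Gaussian, with positive covariance eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and eigenvectors $\phi_k$. For $n\ge2$, define $\theta>0$ and $\rho_k\in(0,1)$ by
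\begin{equation}\label{eq:theta}
\frac1{\rho_k}-\rho_k=\frac{\theta}{\lambda_k},\qquad -\frac12\sum_k\log(1-\rho_k^2)=\log n .
\end{equation}
The solution is unique, because the sum is a continuous and strictly monotone function of $\theta$. Put
\begin{equation}\label{eq:q}
q(x)=\sum_k(1-\rho_k)\langle x,\phi_k\rangle^2,\qquad w_k=\frac{\rho_k}{1+\rho_k},\qquad m=\sum_k\rho_k^2 .
\end{equation}
We call $m$ the \emph{effective dimension}. All these quantities depend on $n$.

In Section \ref{sec:general} we prove (Theorem \ref{thm:main}) that, once $m\ge C$,
\[
\Var\left[W_2^2(\hat\mu,\mu)-\frac1n\sum_{i=1}^nq(X_i)\right]\le Cm^{-2/5}\,\Var\left[\frac1n\sum_{i=1}^nq(X_i)\right],
\]
where $C$ depends only on $\lambda_1/\lambda_{100}$. Consequently, if $m\to\infty$ then $W_2(\hat\mu,\mu)$ is asymptotically normal and
\begin{equation}\label{eq:var}
\Var W_2^2(\hat\mu,\mu)\sim\frac{2\theta^2}{n}\sum_kw_k^2,\qquad
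\Var W_2(\hat\mu,\mu)\sim\frac{\theta}{4n}\,\frac{\sum_kw_k^2}{\sum_kw_k}.
\end{equation}

In Section \ref{sec:euclid} we apply this to $N(0,I_d)$ with $n,d\to\infty$, assuming no relation between $n$ and $d$.

In Section \ref{sec:function} we apply it to an arbitrary infinite dimensional Gaussian measure (Theorem \ref{thm:function}). There $\theta\to0$, so \eqref{eq:lsi} never has the correct order. We evaluate \eqref{eq:var} under polynomial and exponential decay.

In Section \ref{sec:test} we compute the local power of the test in Example 2. In infinite dimensions it has no asymptotic power against $n^{-1/2}$ perturbations in any fixed direction.

\paragraph{Notation.}
$\nu(f)=\int f\,d\nu$, and $\E[Z;B]=\E Z\mathbf 1_B$.\\
$\|Z\|_p=(\E|Z|^p)^{1/p}$, where $\E$ averages over all randomness, including the sample.\\
$|\cdot|$ is the Euclidean norm. Products and quotients of vectors are coordinatewise.\\
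$\TV(\nu,\nu')=\sup_B|\nu(B)-\nu'(B)|$.\\
$\kappa$ is an upper bound for $\lambda_1/\lambda_{100}$. The constants $C$, and those implicit in $\lesssim$, depend only on $\kappa$.\\
$Z_n$ is \emph{asymptotically normal} if $(Z_n-\E Z_n)/\sqrt{\Var Z_n}$ converges in law to $N(0,1)$.

\section{A general linearization}\label{sec:general}
The argument has two parts. We first subtract $q$ from the transport cost, which leaves a new transport problem. We then show that the Kantorovich potential of the new problem is $o(\sqrt m)$. In Sections \ref{sec:cost} and \ref{sec:potential}, $\mu$ has finite rank $d\ge100$ and $m$ exceeds a large constant depending on $\kappa$. We write
\[
\Lambda=(\log m)^3 .
\]

\subsection{Entropic coupling and reduced cost.}\label{sec:cost}
Identify $\sum_k\sqrt{\lambda_k}x_k\phi_k$ with $x\in\mathbb R^d$, so that $\mu$ becomes the standard Gaussian measure $\gamma$. Define $\sigma_k=(1-\rho_k^2)^{1/2}$, $\tau_k=\sigma_k/\rho_k$, and
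\begin{equation}\label{eq:ell}
\xi(x,y)=\frac{x-\rho y}{\sigma},\qquad
\ell(x,y)=\frac{|\xi(x,y)|^2-|x|^2}2=\sum_k\frac{\rho_k^2(x_k^2+y_k^2)-2\rho_kx_ky_k}{2\sigma_k^2}.
\end{equation}
Let $P(x,\cdot)$ be the law of $\rho x+\sigma Z$ with $Z\sim\gamma$. Since $\prod_k\sigma_k^{-1}=n$,
\begin{equation}\label{eq:P}
P(x,dy)=ne^{-\ell(x,y)}\gamma(dy).
\end{equation}
The measure $\pi=\gamma(dx)P(x,dy)$ is the Gaussian entropic transport plan \cite{JMPC} with mutual information $\log n$. Transport under an information constraint is studied in \cite{BWO,Liu}. The value $\log n$ is natural here because it bounds the information carried by a choice among $n$ sample points.

From $\lambda_k=\theta\rho_k/\sigma_k^2$ we get $q(x)=\theta\sum_kw_kx_k^2$ and $\sum_k\lambda_k(x_k-y_k)^2=q(x)+q(y)+2\theta\ell(x,y)$. Hence
\begin{equation}\label{eq:split}
W_2^2(\hat\mu,\mu)=\hat\mu(q)+\mu(q)+2\theta R,
\end{equation}
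where $R$ is the optimal transport cost between $\hat\mu$ and $\gamma$ for the \emph{reduced cost} $\ell$. Moreover
\begin{equation}\label{eq:V}
V:=\Var q(X_1)=2\theta^2\sum_kw_k^2\ge\theta^2m/2 .
\end{equation}
So our task is to show that $n\Var R=o(m)$.

A \emph{coupling for the sample} $X_1,\dots,X_N$ is a pair $(I,Y)$ such that, conditionally on the sample, $I$ is uniform on $\{1,\dots,N\}$ and $Y\sim\gamma$. In particular $Y$ is independent of the sample and $X_I\sim\gamma$.

\begin{lemma}\label{lem:competitor}
If $n/m\le N\le n$, there is a coupling for the sample $X_1,\dots,X_N$ with $\|\ell(X_I,Y)\|_4\lesssim\Lambda$.
\end{lemma}

The proof uses the soft covering argument of information theory \cite{Wyner,Cuff}. Applying that argument to $\pi$ itself is not enough, since $\ell$ has standard deviation $\sqrt m$ under $\pi$. We therefore adjust the correlations adaptively, in a way that keeps both marginals equal to $\gamma$ and makes $\ell$ nearly constant.

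\subsection{Regularity of the empirical potential.}\label{sec:potential}
Up to functions of a single variable, $\ell$ is a nondegenerate bilinear form. By Kantorovich duality and Brenier's theorem \cite{Villani}, there are almost surely unique numbers $u_1,\dots,u_n$ such that
\[
v(y)=\max_i\{u_i-\ell(X_i,y)\}
\]
has $\gamma(v)=0$, and its maximizing index $J(y)$ defines cells $\Omega_i=\{J=i\}$ of $\gamma$-measure $1/n$. These cells give the optimal plan, and $R=n^{-1}\sum_iu_i$. Let $Y\sim\gamma$ be independent of the sample, and write $J=J(Y)$ and $\ell_J=\ell(X_J,Y)$. Set
\[
U=\Lambda\vee\|u_J\|_2,\qquad M=\Lambda^{2/5}U^{3/5}\ge\Lambda .
\]
We have $\nabla v(Y)=\xi(X_J,Y)/\tau$ and $u_J=v(Y)+\ell_J$, so $U<\infty$ by the Gaussian Poincar\'e inequality. We will bound $U$ by a sublinear function of itself.

\begin{lemma}\label{lem:envelope}
We have $\|\ell_J\|_{5/2}\lesssim M$. Moreover, there is a sample-dependent function $\Gamma\ge0$ with $\E\Gamma(Y)\lesssim\Lambda$ and $\|\Gamma(Y)\|_2\lesssim M$, such that
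\begin{equation}\label{eq:envelope}
v(y+\sigma\eta)\ge v(y)-\Gamma(y)-|\eta|^2\qquad\text{for all }y,\eta\in\mathbb R^d .
\end{equation}
\end{lemma}

Using the gradient of $v$ at $y$ would give \eqref{eq:envelope} with $\Gamma$ of order $m$. The improvement comes from averaging over many sample points that are almost optimal for $y$.

Let $H_\alpha$ be the orthonormal Hermite basis of $L_2(\gamma)$, and put $|\alpha|_\tau=\sum_k\tau_k^2\alpha_k$. Let $\Pi_t$ be the orthogonal projection onto
\[
\mathcal B_t=\operatorname{span}\{H_\alpha:|\alpha|_\tau\le1/t\}.
\]

\begin{lemma}\label{lem:freq}
For $t\in\{1,2,4,\dots\}$,
\begin{align}
\|(v-\Pi_tv)(Y)\|_2&\lesssim M+\sqrt{t\Lambda},\label{eq:high}\\
\|\Pi_tv(Y)\|_2&\lesssim M+\sqrt m\,M^{5/4}t^{-3/4}.\label{eq:low}
\end{align}
\end{lemma}

The main difficulty is \eqref{eq:low}. The Poincar\'e inequality would lose a factor $1/\tau_1\approx\sqrt{\lambda_1/\theta}$, which cannot be bounded in terms of $m$. We use instead that the optimal plan has nearly equal marginals, so that the first order term in a Taylor expansion along the plan is as small as the second order term. This is in the spirit of the fixed dimensional linearizations in \cite{AST,GHO}, and a localized Mehler kernel was used for Gaussian samples in \cite{Ledoux}. Here hypercontractivity bounds the second order term without any dependence on dimension.

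\subsection{A general linearization.}
Now let the rank of $\mu$ be finite or infinite, and define $R$ by \eqref{eq:split}.

\begin{theorem}\label{thm:main}
For every $\kappa\ge1$ there is a constant $C$ with the following property. If $\mu$ is a centered Gaussian measure on a separable Hilbert space, of rank at least $100$, with $\lambda_1\le\kappa\lambda_{100}$ and $m\ge C$, then
\[
0\le\E R\le C(\log m)^3,\qquad \Var R\le\frac{Cm^{3/5}}n .
\]
\end{theorem}

\begin{corollary}\label{cor:clt}
Let $n\to\infty$, with $\mu$ allowed to depend on $n$. If $\lambda_1/\lambda_{100}$ stays bounded and $m\to\infty$, then
\begin{equation}\label{eq:linear}
\mathcal T_n:=\frac{W_2^2(\hat\mu,\mu)-\E W_2^2(\hat\mu,\mu)}{\sqrt{V/n}}=\frac1{\sqrt n}\sum_{i=1}^n\frac{q(X_i)-\mu(q)}{\sqrt V}+o_{L_2}(1).
\end{equation}
Both $W_2^2(\hat\mu,\mu)$ and $W_2(\hat\mu,\mu)$ are asymptotically normal, and \eqref{eq:var} holds.
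\end{corollary}

The proofs are in Appendix \ref{app:general}. As in \cite{dBL}, the last step is the Efron--Stein inequality. Its usual application evaluates the conjugate of $v$ at a new sample point. That conjugate is infinite outside the convex hull of the sample, which is where a new point lies almost surely when $d\ge n$. We replace it by \eqref{eq:envelope} and Talagrand's transport inequality.

\begin{remark}
The numbers $100$ and $3/5$ have not been optimized. Since $m\le2\log n$, the rate we prove in \eqref{eq:linear} is slow. The bound on $\E R$ is also too coarse to replace the centering in \eqref{eq:linear} by a closed form. The proof does not cover other orders $W_p$, non-Gaussian measures, or the distance between two empirical measures.
\end{remark}

\section{Euclidean spaces: arbitrary growth of $d$}\label{sec:euclid}
\begin{theorem}\label{thm:euclid}
Let $\mu=N(0,I_d)$ and $n,d\to\infty$. Then $W_2(\hat\mu,\mu)$ is asymptotically normal, its correlation with $\sum_i|X_i|^2$ tends to one, and
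\[
\Var W_2(\hat\mu,\mu)\sim\frac{1-\sqrt{1-n^{-2/d}}}{4n}.
\]
\end{theorem}

\begin{remark}
The variance is asymptotic to $n^{-1-2/d}/8$ when $d\ll\log n$, and to $1/(4n)$ when $d\gg\log n$. Thus, as $d\to\infty$, the bound \eqref{eq:lsi} has the correct order exactly when $\log n=O(d)$.
\end{remark}

\section{Functional spaces}\label{sec:function}
For a fixed measure of infinite rank, the conditions of Corollary \ref{cor:clt} hold automatically.

\begin{theorem}\label{thm:function}
Let $\mu$ be any Gaussian measure of infinite rank on a separable Hilbert space. Then $W_2(\hat\mu,\mu)$ and $W_2^2(\hat\mu,\mu)$ are asymptotically normal, with variances given by \eqref{eq:var}. In particular $n\Var W_2(\hat\mu,\mu)\to0$.
\end{theorem}

We now evaluate the variance for the two types of decay considered in \cite{Lei}.

\subsection{Polynomial decay.}
For $\beta>1$ and $x>0$, let $r(x)\in(0,1)$ solve $1/r-r=x^\beta$. Define
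\[
a_0=-\frac12\int_0^\infty\log(1-r(x)^2)\,dx,\qquad a_j=\int_0^\infty\left(\frac{r(x)}{1+r(x)}\right)^jdx\quad(j=1,2).
\]

\begin{corollary}\label{cor:poly}
If $\lambda_k\sim ck^{-\beta}$ with $c>0$ and $\beta>1$, then
\[
\Var W_2(\hat\mu,\mu)\sim\frac{c\,a_0^\beta a_2}{4a_1}\cdot\frac1{n(\log n)^\beta}.
\]
\end{corollary}

Brownian motion and the Brownian bridge in $L_2([0,1])$ have $c=\pi^{-2}$ and $\beta=2$. Numerically $a_0\approx1.198$, $a_1\approx1.198$ and $a_2\approx0.324$. So $\sqrt n\log n\,[W_2(\hat\mu,\mu)-\E W_2(\hat\mu,\mu)]$ has a centered normal limit with variance approximately $0.0098$.

\subsection{Exponential decay.}
\begin{corollary}\label{cor:exp}
If $\lambda_k\asymp b^{-2k}$ with $b>1$, then
\[
\Var W_2(\hat\mu,\mu)\sim\frac\theta{8n},\qquad \theta\asymp e^{-2\sqrt{2\log b\log n}} .
\]
\end{corollary}

The standard deviation is thus of order $n^{-1/2}e^{-\sqrt{2\log b\log n}}$. The second factor is the rate found in \cite{Lei} for the mean under an ellipsoidal moment condition with axes $b^{-k}$.

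\section{Local power of the Wasserstein test}\label{sec:test}
Fix a centered Gaussian measure $\mu$ of infinite rank. Let $\mathcal T_n$ be as in \eqref{eq:linear}, with the centering computed under $\mu$. The test that rejects when $\mathcal T_n$ exceeds the upper $\alpha$-quantile of $N(0,1)$ has asymptotic level $\alpha$.

\begin{corollary}\label{cor:test}
Suppose the observations have density $1+h_n/\sqrt n$ with respect to $\mu$, where $\sup_n\mu(h_n^2)<\infty$. Then $\mathcal T_n-\delta_n$ converges in law to $N(0,1)$, where $\delta_n=\mu(h_nq)/\sqrt V$. If $h_n=h$ does not depend on $n$, then $\delta_n\to0$ and the power tends to $\alpha$.
\end{corollary}

At this scale the test responds only to a weighted sum of second moments of the principal component scores. It is also asymptotically biased. Take for $h_n$ the function $-(q-\mu(q))/\sqrt V$, truncated at $\pm n^{1/4}$ and recentered. Then $\delta_n\to-1$, and the limiting power is less than $\alpha$.

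\appendix
\section{Additional background for Gaussian measures}\label{app:background}
For a multi-index $\beta$, write $|\beta|=\sum_k\beta_k$. We use the following classical results.
\begin{enumerate}
\item \emph{Hypercontractivity} \cite{Nelson}. For $s\ge1$, $\|\sum_\beta c_\beta H_\beta\|^2_{L_{s+1}(\gamma)}\le\sum_\beta s^{|\beta|}c_\beta^2$.
\item \emph{Transport inequality} \cite{Talagrand}. A probability measure $\nu$ on $\mathbb R^d$ can be coupled with $\gamma$ so that $\E|Z-Z'|^2\le2\operatorname{KL}(\nu\,\|\,\gamma)$.
\item \emph{Maximal coupling} \cite{Goldstein}. Consider two discrete time Markov chains on $\mathbb R^d$ with the same transition kernels, and with laws $\nu_s,\nu_s'$ at time $s$. They can be coupled so that their first meeting time $T$ satisfies $\PP(T>s)=\TV(\nu_s,\nu_s')$ for all $s$.
\item \emph{Chi-square tails} \cite{LM}. For independent standard normal $g_k$, with probability at least $1-4e^{-x}$ we have $|\sum_kc_k(g_k^2-1)|\le4|c|\sqrt x+2x\max_k|c_k|$.
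\end{enumerate}
The couplings below are built from densities and conditional laws, and are taken to be measurable in the sample. The next three lemmas are in the setting of Section \ref{sec:cost}.

\begin{lemma}\label{lem:change}
Let $(I,Y)$ be a coupling for a sample of size $N\le n$, and evaluate $\ell$ and $\xi$ at $(X_I,Y)$. Then
\begin{enumerate}
\item[(a)] $\E e^{-\ell}\le1$;
\item[(b)] $|\E[\xi\mid Y]|^2\le2\E[\ell\mid Y]$;
\item[(c)] $|\rho\xi|^2=2m+4\ell+4\chi$ for a random variable $\chi$ with $\E e^\chi\le1$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $F\ge0$, bound the term with index $I$ by the sum over all indices. By \eqref{eq:P} and the symmetry of $\ell$,
\[
\E[F(\xi)e^{-\ell}\mid Y]\le n\int F(\xi(x,Y))e^{-\ell(x,Y)}\gamma(dx)=\gamma(F).
\]
The choice $F=1$ gives (a). With $F(\xi)=e^{a\cdot\xi}$, Jensen's inequality gives $a\cdot\E[\xi\mid Y]-|a|^2/2\le\E[\ell\mid Y]$ for all $a$, which is (b). For (c), take $F(\xi)=e^{|\rho\xi|^2/4}$, for which $\gamma(F)=\prod_k(1-\rho_k^2/2)^{-1/2}\le e^{m/2}$.
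\end{proof}

Let $Q_s$ be the Ornstein--Uhlenbeck kernel with correlations $e^{-s\tau_k^2}$, and let $Q_\infty(x,\cdot)=\gamma$. Its density with respect to $\gamma$ is the Mehler kernel
\[
k_s(x,y)=\sum_\alpha e^{-s|\alpha|_\tau}H_\alpha(x)H_\alpha(y),\qquad 0<k_s(x,y)\le\sqrt{k_s(x,x)k_s(y,y)} .
\]
Put $s^*=\sigma_1^{-2}$. Since $\tau_k^2\ge\sigma_1^2$, the space $\mathcal B_s$ contains only constants when $s>s^*$.

\begin{lemma}\label{lem:diag}
For $4\le s\le s^*$, we have $\epsilon_s:=\int(k_s(x,x)/n)^{1/2}\gamma(dx)\lesssim s^{-25}e^{-m/8}$.
\end{lemma}
\begin{proof}
In one dimension with correlation $r$, the diagonal of the kernel is $(1-r^2)^{-1/2}e^{rx^2/(1+r)}$. Its square root has integral $[(1+r)/(1-r)]^{1/4}$. Since $\coth z\le1+1/z$,
\[
\epsilon_s^4=\prod_k\sigma_k^2\coth(s\tau_k^2/2)\le\prod_k\left(\sigma_k^2+2\rho_k^2/s\right).
\]
Every factor is at most $1-\rho_k^2/2\le e^{-\rho_k^2/2}$. For $k\le100$ we have $\sigma_k^2=\theta\rho_k/\lambda_k\le\kappa\sigma_1^2\le\kappa/s$, so the factor is at most $(\kappa+2)/s$.
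\end{proof}

\begin{lemma}[Soft covering, cf.\ \cite{Cuff}]\label{lem:soft}
Let $K(x,dy)=k(x,y)\gamma(dy)$ be a Markov kernel preserving $\gamma$, and let $\pi_K=\gamma(dx)K(x,dy)$. For the empirical measure $\hat\mu_N$ of $N$ independent points with law $\gamma$, and any $\epsilon>0$,
\[
\E\TV(\hat\mu_NK,\gamma)\le\pi_K(k>N\epsilon)+\sqrt\epsilon .
\]
\end{lemma}
\begin{proof}
Let $\tilde k=k\mathbf 1(k\le N\epsilon)$ and $f(y)=N^{-1}\sum_i\tilde k(X_i,y)$. The total variation distance is at most $\gamma((1-f)_+)$. We have $\E f\le1$, $\gamma(1-\E f)=\pi_K(k>N\epsilon)$, and $\Var f(y)\le N^{-1}\E\tilde k(X_1,y)^2\le\epsilon$. The claim follows.
\end{proof}

\section{Proofs for the general linearization}\label{app:general}
\begin{proof}[Proof of Lemma \ref{lem:competitor}]
\textit{Step 1: a coupling of $\gamma$ with itself under which $\ell$ is nearly constant.}
Let $L=\log m$, so that $\Lambda=L^3$. Since $\rho_k^2\le1$, we can divide the coordinates into $r\le2L$ blocks whose weights $m_j=\sum_{k\in\text{block }j}\rho_k^2$ satisfy $m_j\asymp2^{-j}m$ and $m_r\asymp L^3$, with absolute constants. Let $\ell^{(j)}$ be the contribution of block $j$ to the sum in \eqref{eq:ell}.

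Generate $(x,y)$ one block at a time. Given the earlier blocks, let $\delta_j$ be the number $(\Lambda-\sum_{i<j}\ell^{(i)})/m_j$ truncated to $[-1/4,1/4]$. In block $j$, take independent pairs $(x_k,y_k)$ of jointly Gaussian standard variables with correlation $\rho_k(1-\delta_j\sigma_k^2)$. Whatever the past, each block of $x$ is standard Gaussian, and so is each block of $y$. The resulting law $\bar\pi=\gamma(dx)\bar K(x,dy)$ therefore has both marginals equal to $\gamma$. Let $\bar k$ be its density with respect to $\gamma\otimes\gamma$.

Put $z_k^\pm=(x_k\pm y_k)/\sqrt{2(1\pm\rho_k)}$. The $k$th term of $\ell$ equals $\rho_k[(z_k^-)^2-(z_k^+)^2]/2$. Under $\pi$, the $z_k^\pm$ are independent and standard normal. Under $\bar\pi$, given the past, those in block $j$ are independent centered normal variables with variances
\[
1\mp\rho_k(1\mp\rho_k)\delta_j\in[1/2,3/2].
\]
Thus $\ell^{(j)}=m_j\delta_j+\zeta_j$, where $\zeta_j$ is a centered chi-square sum with coefficients $O(\rho_k)$. Let $h_j$ be the conditional log likelihood ratio of $\bar\pi$ to $\pi$ on block $j$. A variable with variance $1+\epsilon$ contributes $\epsilon(g^2-1)/2+O(\epsilon^2)$ to $h_j$, where $g$ is standard normal and $|\epsilon|\le2\rho_k|\delta_j|$. By the chi-square tail bound with $x=41L$, outside a set of $\bar\pi$-measure at most $m^{-40}$ we have, for all $j$,
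\[
|\zeta_j|\le C\sqrt{m_jL},\qquad h_j\le C\left(\delta_j^2m_j+|\delta_j|\sqrt{m_jL}\right).
\]
When these bounds hold, induction shows that no truncation occurs. Indeed $\delta_1=\Lambda/m_1$ and $\delta_j=-\zeta_{j-1}/m_j$ for $j\ge2$, so $|\delta_j|\le C\sqrt{L/m_j}\le C/L$. It follows that $h_j\le CL$ and $|\ell-\Lambda|=|\zeta_r|\le CL^2$. Since $\bar k=n\exp(-\ell+\sum_jh_j)$ and $m$ is large,
\begin{equation}\label{eq:steer}
\bar\pi\left(\ell>2\Lambda\ \text{ or }\ \bar k>nm^{-81}\right)\le m^{-40}.
\end{equation}

\textit{Step 2: correcting the marginal.}
Let $I$ be uniform and $Z_0\sim\bar K(X_I,\cdot)$. Given the sample, $Z_0$ has law $\nu_0=\hat\mu_N\bar K$. By \eqref{eq:steer} and Lemma \ref{lem:soft} with $\epsilon=m^{-80}$,
\begin{equation}\label{eq:tv0}
\E\TV(\nu_0,\gamma)\le2m^{-40}.
\end{equation}
Let $4\le s\le s^*$. The measure $\nu_0$ is a conditional expectation of the empirical measure of $N$ independent points with law $\gamma$. Hence $\E\TV(\nu_0Q_s,\gamma)\le\E\TV(\hat\mu_NQ_s,\gamma)$. By Cauchy--Schwarz, $\pi_{Q_s}(k_s^{1/2})\le\sqrt n\,\epsilon_s$. Markov's inequality and Lemmas \ref{lem:diag} and \ref{lem:soft} give
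\begin{equation}\label{eq:tvs}
\E\TV(\nu_0Q_s,\gamma)\le\inf_{\epsilon>0}\left(\epsilon_s\sqrt{m/\epsilon}+\sqrt\epsilon\right)=2m^{1/4}\epsilon_s^{1/2}\lesssim s^{-25/2}.
\end{equation}
Start two Markov chains with semigroup $Q$ from $Z_0$ and from $Z_0'\sim\gamma$. Observe them at time $0$, at the powers of two in $[4,s^*]$, and at time $\infty$. Given the sample, couple them maximally, with meeting time $T$. Put $Y=Z_0'$. Then $(I,Y)$ is a coupling for the sample. By \eqref{eq:tvs} at the preceding time, $\PP(T=s)\lesssim(s\wedge s^*)^{-25/2}$ for every positive observation time $s$. For the first such time this bound is trivial.

\textit{Step 3: the cost.}
Let $\mathcal L=\{k:\rho_k^2\ge1/2\}$, which has at most $2m$ elements, and let $|x|_*^2=\sum_{k\in\mathcal L}x_k^2/\sigma_k^2$. After averaging over the sample, both chains are stationary. For $k\in\mathcal L$, the $k$th coordinate of $Z_s-Z_0$ is then centered normal with variance at most $4(s\wedge s^*)\sigma_k^2$. The same holds for $Z_s'-Z_0'$. On $\{T=s\}$ we have $Z_0-Y=(Z_0-Z_s)+(Z_s'-Z_0')$. By H\"older's inequality,
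\[
\big\||Z_0-Y|_*^2\big\|_5\lesssim\sum_{s>0}m(s\wedge s^*)\,\PP(T=s)^{1/10}\lesssim m .
\]
The variance bounds in Step 1 also give $\||X_I-Z_0|_*^2\|_5\lesssim m$.

Let $\bar y$ be $y$ with the signs of the coordinates outside $\mathcal L$ reversed. The $k$th term of $\ell$ is at most $(x_k-y_k)^2/(2\sigma_k^2)$, so
\[
\ell(x,y)+\ell(x,\bar y)\le|x-y|_*^2+2|\rho x|^2+2|\rho y|^2 .
\]
The pair $(I,\bar Y)$ is also a coupling for the sample. By Lemma \ref{lem:change}(a), the negative parts of $\ell(X_I,Y)$ and $\ell(X_I,\bar Y)$ have bounded moments of every order. Therefore $\|\ell(X_I,Y)\|_5\lesssim m$. By \eqref{eq:steer} and \eqref{eq:tv0}, $\ell(X_I,Y)\le2\Lambda$ outside an event of probability at most $3m^{-40}$. Thus $\|\ell(X_I,Y)\|_4\lesssim\Lambda+m\,(m^{-40})^{1/20}\lesssim\Lambda$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:envelope}]
Since $n\ge e^{m/2}$, we can split the sample into $\lfloor m/2\rfloor$ groups with sizes $N_g\in[n/m,4n/m]$. Apply Lemma \ref{lem:competitor} to each group separately. Given the sample and $Y$, choose group $g$ with probability $N_g/n$, and then choose $I$ from the conditional law given $Y$ in that group's coupling. This is a coupling for the whole sample, and $\ell_I=\ell(X_I,Y)$ satisfies $\|\ell_I\|_4\lesssim\Lambda$.

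By the definition of $v$,
\begin{equation}\label{eq:slack}
0\le v(Y)-u_I+\ell_I=u_J-u_I+\ell_I-\ell_J .
\end{equation}
Hence $u_I-u_J\le\Delta:=(\ell_I)_++(\ell_J)_-$, and $\|\Delta\|_4\lesssim\Lambda$ by Lemma \ref{lem:change}(a). Let $\Psi(u)=u|u|^{3/2}$. Given the sample, $u_I$ and $u_J$ have the same law. So the positive and negative parts of $\Psi(u_I)-\Psi(u_J)$ have equal expectations, and
\begin{align*}
\E|u_I-u_J|^{5/2}&\lesssim\E|\Psi(u_I)-\Psi(u_J)|=2\E\big(\Psi(u_I)-\Psi(u_J)\big)_+\\
&\lesssim\E\,\Delta\big(|u_I|^{3/2}+|u_J|^{3/2}\big)\lesssim\Lambda U^{3/2}=M^{5/2}.
\end{align*}
Together with \eqref{eq:slack} and Lemma \ref{lem:change}(a), this gives $\|\ell_J\|_{5/2}\lesssim M$.

Let $p_i(y)$ be the conditional probability that $I=i$ given the sample and $Y=y$. Define
\[
\Gamma_0(y)=\sum_ip_i(y)\big[v(y)-u_i+\ell(X_i,y)\big]\ge0,\qquad b(y)=\sum_ip_i(y)\,\rho\,\xi(X_i,y).
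\]
By \eqref{eq:slack}, $\E\Gamma_0(Y)=\E\ell_I-\E\ell_J\lesssim\Lambda$ and $\|\Gamma_0(Y)\|_2\lesssim M$. From \eqref{eq:ell},
\[
\ell(x,y+\sigma\eta)=\ell(x,y)-\rho\xi(x,y)\cdot\eta+|\rho\eta|^2/2 .
\]
Averaging the inequalities $v\ge u_i-\ell(X_i,\cdot)$ at $y+\sigma\eta$ with weights $p_i(y)$, we get
\[
v(y+\sigma\eta)\ge v(y)-\Gamma_0(y)+b(y)\cdot\eta-|\eta|^2/2 .
\]
Thus \eqref{eq:envelope} holds with $\Gamma=\Gamma_0+|b|^2/2$.

It remains to show that $\|b(Y)\|_4^2\lesssim\Lambda$. Write $b=\sum_g(N_g/n)b_g$, where $b_g$ is the corresponding average for group $g$. The vectors $b_g(Y)$ are independent given $Y$. By Lemma \ref{lem:change}(b), their conditional means $\bar b_g$ satisfy $\|\bar b_g\|_4^2\lesssim\Lambda$. By Lemma \ref{lem:change}(c), $\|b_g(Y)\|_4^2\lesssim m$. Independent centered vectors satisfy $\E|\sum_gZ_g|^4\le3\E(\sum_g|Z_g|^2)^2$. Applying this given $Y$,
\[
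\Big\|\sum_g\frac{N_g}n\big(b_g(Y)-\bar b_g\big)\Big\|_4^2\lesssim m\sum_g\frac{N_g^2}{n^2}\lesssim1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of \eqref{eq:high}]
Define the sup-convolution
\[
\tilde v(y)=\sup_{a\in\mathbb R^d}\left\{(v-\Gamma)(y-\sigma a)-2|a|^2\right\}.
\]
By \eqref{eq:envelope}, the expression in braces is at most $v(y)-|a|^2$. Hence $v-\Gamma\le\tilde v\le v$, and any $a$ within $\epsilon$ of the supremum has $|a|^2\le\Gamma(y)+\epsilon$. Using $a+\eta$ at the point $y+\sigma\eta$ gives
\[
\tilde v(y+\sigma\eta)\ge\tilde v(y)-4\sqrt{\Gamma(y)}\,|\eta|-2|\eta|^2 .
\]
The function $\tilde v$ is finite and semiconvex, hence locally Lipschitz. The last display shows that $|\sigma\nabla\tilde v|^2\le16\Gamma$ almost everywhere. If $|\alpha|_\tau>1/t$, then
\[
\sum_k\sigma_k^2\alpha_k=\sum_k\frac{\tau_k^2\alpha_k}{1+\tau_k^2}\ge\frac{|\alpha|_\tau}{1+|\alpha|_\tau}\ge\frac1{2t}.
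\]
The Hermite expansion now gives $\gamma((\tilde v-\Pi_t\tilde v)^2)\le2t\,\gamma(|\sigma\nabla\tilde v|^2)\le32t\,\gamma(\Gamma)$. Take expectations, and use $\|(v-\tilde v)(Y)\|_2\le\|\Gamma(Y)\|_2\lesssim M$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:low}]
We may assume $t\le s^*$, since otherwise $\Pi_tv=0$. Throughout this proof, $s$ and $s'$ range over the powers of two in $[1,s^*]$.

\textit{Step 1: a Taylor remainder.}
For a polynomial $f$, define
\[
Df(x,y)=\sum_k\tau_k\xi_k(x,y)\,\partial_kf(y),\qquad Gf(x,y)=Df(x,y)+f(y)-Pf(x).
\]
Write $y=\rho x+\sigma z$. The addition formula for Hermite polynomials reads
\[
H_\alpha(y)=\sum_{\beta\le\alpha}b_{\alpha\beta}^{1/2}H_{\alpha-\beta}(x)H_\beta(z),\qquad
b_{\alpha\beta}=\prod_k\binom{\alpha_k}{\beta_k}\sigma_k^{2\beta_k}\rho_k^{2(\alpha_k-\beta_k)} .
\]
Put $(\rho_k,\sigma_k)=(\cos\vartheta_k,\sin\vartheta_k)$. For fixed $(x,z)$ we have $\partial y_k/\partial\vartheta_k=-\xi_k$, so $D$ acts on this formula as $-\sum_k\tau_k\partial/\partial\vartheta_k$. It multiplies the term with index $\beta$ by $|\alpha-\beta|_\tau-|\beta|$. The term with $\beta=0$ is $PH_\alpha(x)$. Therefore
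\[
GH_\alpha=\sum_{\beta\le\alpha}b_{\alpha\beta}^{1/2}\Big[|\alpha-\beta|_\tau-(|\beta|-1)_+\Big]H_{\alpha-\beta}(x)H_\beta(z).
\]
Note that $\sum_{|\beta|=j}b_{\alpha\beta}\le(\sum_k\alpha_k\sigma_k^2)^j/j!\le|\alpha|_\tau^j/j!$. If $s|\alpha|_\tau\le1$, the sum of the squared coefficients of $GH_\alpha$, weighted by $s^{|\beta|}$, is thus at most
\[
\sum_{j\ge0}\frac{(s|\alpha|_\tau)^j}{j!}\Big[|\alpha|_\tau^2+(j-1)_+^2\Big]\lesssim s^2|\alpha|_\tau^2 .
\]
Different $\alpha$ produce different pairs $(\alpha-\beta,\beta)$. So for $f=\sum_\alpha f_\alpha H_\alpha\in\mathcal B_s$ we can write $Gf=\sum_\beta G_\beta(x)H_\beta(z)$, where $G_\beta\in\mathcal B_s$ and
\begin{equation}\label{eq:Gnorm}
\sum_\beta s^{|\beta|}\gamma(G_\beta^2)\lesssim s^2\sum_\alpha|\alpha|_\tau^2f_\alpha^2 .
\end{equation}
Given the sample and $J=i$, the law of $Y$ is $n\gamma|_{\Omega_i}$. By \eqref{eq:P}, it has density at most $e^{\ell(X_i,\cdot)}$ with respect to $P(X_i,\cdot)$. Bound the conditional $L_2$ norm by the conditional $L_{s+1}$ norm, change the measure, and apply hypercontractivity. This gives
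\begin{equation}\label{eq:Gcond}
\E\big[Gf(X_J,Y)^2\mathbf 1(\ell_J\le s)\mid X_1,\dots,X_n,J\big]\le e^2\sum_\beta s^{|\beta|}G_\beta(X_J)^2 .
\end{equation}
Here $f$ may depend on the sample.

\textit{Step 2: a sampling inequality.}
Let $A_s=\{x:k_s(x,x)\le ns^{-4}\}$. By Lemma \ref{lem:diag} and Markov's inequality, $\gamma(A_s^c)\lesssim s^{-23}$; for $s<4$ this is trivial. For $X_i\in A_s$ put
\[
\omega_i=\frac1n\sum_{j:X_j\in A_s}k_s(X_i,X_j).
\]
Each term $k_s(X_i,X_j)/n$ in this sum lies in $[0,1]$. Given $X_i$, the terms with $j\ne i$ are independent and have total mean at most one. So $\E[e^{\omega_i};X_i\in A_s]\le e^e$, and the same holds with $J$ in place of $i$.

The matrix $k_s(X_i,X_j)/(n\sqrt{\omega_i\omega_j})$, indexed by the sample points in $A_s$, is symmetric and similar to a stochastic matrix. Its norm is therefore at most one. It is the Gram matrix of the vectors $(e^{-s|\alpha|_\tau/2}H_\alpha(X_i)/\sqrt{n\omega_i})_\alpha$. Consequently
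\[
\frac1n\sum_{i:X_i\in A_s}\frac{g(X_i)^2}{\omega_i}\le e\,\gamma(g^2)\qquad\text{for all }g\in\mathcal B_s .
\]
Now suppose that $\E[F^2\mid X_1,\dots,X_n,J]\le\sum_\beta g_\beta(X_J)^2$ for some sample-dependent $g_\beta\in\mathcal B_s$, and let $B\subseteq\{X_J\in A_s\}$ be an event. H\"older's inequality gives $\E[\omega_J;B]\lesssim\PP(B)^{9/10}$. By Cauchy--Schwarz with weight $\omega_J$,
\begin{equation}\label{eq:sampling}
\E[|F|;B]\lesssim\PP(B)^{9/20}\Big(\E\sum_\beta\gamma(g_\beta^2)\Big)^{1/2}.
\end{equation}

\textit{Step 3: decomposition by scale.}
Let $a=\|\Pi_tv(Y)\|_2$. With $v_\alpha$ the Hermite coefficients of $v$, define
\[
f=\sum_{0<|\alpha|_\tau\le1/t}\frac{v_\alpha}{|\alpha|_\tau}H_\alpha,\qquad g_s=(\Pi_s-\Pi_{2s})f .
\]
Then $f=\sum_sg_s$, each $g_s$ has $\gamma$-mean zero, and $g_s=0$ for $s<t$. Also
\begin{equation}\label{eq:gs}
\|g_s(Y)\|_2\le2sa,\qquad\|\tau\nabla g_s(Y)\|_2\le\sqrt{2s}\,a .
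\end{equation}
Because $\xi(X_J,Y)=\tau\nabla v(Y)$, Gaussian integration by parts gives
\[
\E\,Df(X_J,Y)=\E\,\gamma(\tau\nabla v\cdot\tau\nabla f)=\E\sum_\alpha|\alpha|_\tau v_\alpha f_\alpha=a^2 .
\]
Let $S$ be the smallest $s$ such that $\ell_J\le s$ and $X_J\in A_{s'}$ for all $s'\ge s$. Set $S=\infty$ if there is no such $s$. Lemma \ref{lem:envelope} and the bound on $\gamma(A_s^c)$ give
\[
\PP(S\ge s)\lesssim p_s:=\min(1,M/s)^{5/2}.
\]
On $\{S\le s\}$, substitute $Dg_s=Gg_s-g_s(Y)+Pg_s(X_J)$. We have $\E g_s(Y)=0$, and $\sum_{s\ge S}g_s=\Pi_Sf$ when $S<\infty$. It follows that $a^2=E_1+\dots+E_5$, where
\begin{align*}
E_1&=\sum_s\E[G\Pi_sf(X_J,Y);S=s],&E_2&=\sum_s\E[g_s(Y);S>s],\\
E_3&=-\sum_s\E[Pg_s(X_J);X_J\in A_s,\,S>s],&E_4&=\sum_s\E[Pg_s(X_J);X_J\in A_s],\\
E_5&=\sum_{s\ge t}\E[Dg_s(X_J,Y);S>s].
\end{align*}

\textit{Step 4: the five terms.}
For $E_1$, combine \eqref{eq:Gnorm}, \eqref{eq:Gcond} and \eqref{eq:sampling}. For $E_2$, use \eqref{eq:gs} and Cauchy--Schwarz. For $E_3$, use \eqref{eq:sampling} and \eqref{eq:gs}, noting that $P$ is a contraction of $\mathcal B_s$. Together these give
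\[
|E_1|+|E_2|+|E_3|\lesssim a\sum_ss\,p_s^{9/20}=a\sum_ss\min(1,M/s)^{9/8}\lesssim aM .
\]
For $E_4$, consider
\[
\E\sum_{0<|\alpha|_\tau\le1/s}\hat\mu(\mathbf 1_{A_s}H_\alpha)^2 .
\]
By Bessel's inequality, the squared means sum to at most $\Var_\gamma(\mathbf 1_{A_s})\le\gamma(A_s^c)$. The variances sum to at most $(e/n)\int_{A_s}k_s(x,x)\gamma(dx)\le es^{-4}$. Expanding $Pg_s$ in the Hermite basis and applying Cauchy--Schwarz, we obtain $|E_4|\lesssim\sum_ssa\cdot s^{-2}\lesssim a$.

Finally, $g_s\in\mathcal B_1$ depends only on coordinates with $\tau_k\le1$, that is, with $\rho_k^2\ge1/2$. So $|Dg_s|\le\sqrt2\,|\rho\xi|\,|\tau\nabla g_s|$. Lemma \ref{lem:change}(c) and the bound $\|\ell_J\|_{5/2}\lesssim M$ give $\E[|\rho\xi(X_J,Y)|^2;S>s]\lesssim mp_s+Mp_s^{3/5}$. By \eqref{eq:gs},
\[
|E_5|\lesssim a\sum_{s\ge t}\left[\sqrt{sm}\,(M/s)^{5/4}+\sqrt{sM}\min(1,M/s)^{3/4}\right]\lesssim a\left(\sqrt m\,M^{5/4}t^{-3/4}+M\right).
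\]
Adding the bounds and dividing by $a$ proves \eqref{eq:low}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assume first that the rank is finite. By \eqref{eq:P},
\[
K_i:=n\int_{\Omega_i}\ell(X_i,y)\gamma(dy)=\operatorname{KL}\big(n\gamma|_{\Omega_i}\,\|\,P(X_i,\cdot)\big)\ge0 .
\]
Hence $R=n^{-1}\sum_iK_i\ge0$. Lemma \ref{lem:competitor} with $N=n$ gives $\E R\lesssim\Lambda$.

Since $u_J=v(Y)+\ell_J$, Lemmas \ref{lem:envelope} and \ref{lem:freq} imply
\[
U\lesssim\Lambda^{2/5}U^{3/5}+\sqrt{t\Lambda}+\sqrt{m\Lambda}\,U^{3/4}t^{-3/4}.
\]
As $U$ is finite, it follows that $U\lesssim\Lambda+\sqrt{t\Lambda}+(m\Lambda)^2t^{-3}$. Choosing $t\asymp m^{4/7}$, we get
\begin{equation}\label{eq:U}
M\le U\lesssim m^{2/7}\Lambda^2\lesssim m^{3/10}.
\end{equation}

Replace $X_1$ by an independent copy $X_1'$, and mark the quantities for the new sample with primes. For $i\ge2$, use $\ell(X_i,\cdot)\ge u_i-v$ on $\Omega_i'$. Since $\gamma(v)=0$,
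\[
nR'\ge K_1'+\sum_{i\ge2}u_i+n\int_{\Omega_1'}v\,d\gamma .
\]
Condition on both samples. By the transport inequality, $Y'\sim n\gamma|_{\Omega_1'}$ and $Y''\sim P(X_1',\cdot)$ can be coupled so that $|(Y'-Y'')/\sigma|^2$ has mean at most $2K_1'$. Applying \eqref{eq:envelope} at $y=Y''$ gives
\[
n\int_{\Omega_1'}v\,d\gamma\ge P(v-\Gamma)(X_1')-2K_1' .
\]
Since $nR=\sum_iu_i$, we conclude that
\[
n(R-R')\le u_1+K_1'+P(\Gamma-v)(X_1').
\]
By exchangeability and Jensen's inequality, $\|u_1\|_2\le U$ and $\|K_1'\|_2\le\|\ell_J\|_2\lesssim M$. The point $X_1'$ is independent of $(v,\Gamma)$, and $P$ is a contraction of $L_2(\gamma)$. So the last term has $L_2$ norm at most $\|\Gamma(Y)\|_2+\|v(Y)\|_2\lesssim U$. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} and \eqref{eq:U} yield
\[
\Var R\le n\,\E(R-R')_+^2\lesssim U^2/n\lesssim m^{3/5}/n .
\]

For infinite rank, fix $n$, project onto the first $d$ eigenvectors, and let $d\to\infty$. By monotonicity in \eqref{eq:theta}, the corresponding values $\theta_d$ increase to $\theta$. Since $\rho_k\le\lambda_k/\theta_d$ and $\sum_k\lambda_k<\infty$, dominated convergence shows that the effective dimensions converge to $m$ and the quadratic forms converge to $q$ in $L_2(\mu)$. By the triangle inequality, the projected distances converge to $W_2(\hat\mu,\mu)$ in $L_4$. So the remainders converge to $R$ in $L_2$, and the bounds pass to the limit.
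\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:clt}]
By \eqref{eq:V} and Theorem \ref{thm:main}, $\Var(2\theta R)\lesssim m^{-2/5}V/n$. With \eqref{eq:split}, this proves \eqref{eq:linear}. The variable $(q(X_1)-\mu(q))/\sqrt V$ is a standardized Gaussian quadratic form, so each of its moments is bounded by an absolute constant. By Lyapunov's theorem $\mathcal T_n$ converges in law to $N(0,1)$. Also $\E\mathcal T_n^2\to1$, so $\mathcal T_n^2$ is uniformly integrable.

Write $W=W_2(\hat\mu,\mu)$ and $c_n=\E W^2$. Since $\mu(q)=\theta\sum_kw_k\ge\theta m/2$, Theorem \ref{thm:main} gives $c_n\sim2\theta\sum_kw_k$. Therefore $\Var(W^2)/c_n^2\to0$, and $W/\sqrt{c_n}\to1$ in probability. It follows that
\begin{equation}\label{eq:root}
\frac{2\sqrt{c_n}\,(W-\sqrt{c_n})}{\sqrt{V/n}}=\frac{2\,\mathcal T_n}{1+W/\sqrt{c_n}}=\mathcal T_n+o_{L_2}(1).
\end{equation}
Thus $W$ is asymptotically normal and $\Var W\sim V/(4nc_n)$, which is \eqref{eq:var}.
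\end{proof}

\section{Proofs for Euclidean and functional spaces}
\begin{proof}[Proof of Theorem \ref{thm:euclid}]
Every $\rho_k$ equals $\sqrt{1-n^{-2/d}}$. Hence $m=d(1-n^{-2/d})\asymp d\wedge\log n\to\infty$, and $\theta w_k=1-\rho_k$. The function $q$ is a positive multiple of $|x|^2$. Apply Corollary \ref{cor:clt} and \eqref{eq:root}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:function}]
By translation we may assume that $\mu$ is centered. The ratio $\lambda_1/\lambda_{100}$ is finite and fixed. As $n\to\infty$, \eqref{eq:theta} forces $\theta\to0$. So $\rho_k\to1$ for every $k$, and $m\to\infty$. Corollary \ref{cor:clt} applies. Since $w_k\le1/2$, it gives $n\Var W_2(\hat\mu,\mu)\le(1+o(1))\theta/8\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:poly}]
Let $K=(c/\theta)^{1/\beta}\to\infty$. For each $x>0$ we have $\rho_{\lceil Kx\rceil}\to r(x)$. Also $\rho_{\lceil Kx\rceil}\le r(c'x)$ for a constant $c'>0$. Dominated convergence gives $\log n\sim a_0K$ and $\sum_kw_k^j\sim a_jK$ for $j=1,2$. Thus $\theta\sim c(a_0/\log n)^\beta$, and we substitute in \eqref{eq:var}.
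\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exp}]
Define $K$ by $\theta=b^{-2K}$. Then $\rho_k\asymp1\wedge b^{2(K-k)}$ and $1-\rho_k\asymp1\wedge b^{2(k-K)}$. So $\sum_kw_k^j=2^{-j}K+O(1)$ for $j=1,2$, which gives the variance. Moreover $\log n=\frac12K^2\log b+O(K)$, so $K=\sqrt{2\log n/\log b}+O(1)$.
\end{proof}

\section{Proof of the local power result}
\begin{proof}[Proof of Corollary \ref{cor:test}]
Under $\mu$, the likelihood ratio of the sample has second moment $(1+\mu(h_n^2)/n)^n=O(1)$. So the remainder in \eqref{eq:linear} tends to zero in probability under the alternative as well. Let $\bar q=(q-\mu(q))/\sqrt V$. Under the alternative, $\bar q(X_1)$ has mean $\delta_n/\sqrt n$. By Cauchy--Schwarz, it has variance $1+O(n^{-1/2})$ and bounded fourth moment. Lyapunov's theorem gives the first claim.

The coefficients of $\bar q$ in the orthonormal system $(\langle x,\phi_k\rangle^2/\lambda_k-1)/\sqrt2$ are $w_k/(\sum_jw_j^2)^{1/2}\le m^{-1/2}$. Hence $\bar q\to0$ weakly in $L_2(\mu)$, and $\delta_n=\mu(h\bar q)\to0$ for fixed $h$.
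\end{proof}

\end{document}
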